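# High-dimensional Linear Models with Many Endogenous Variables and No Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous confidence bands of Belloni, Hansen and Newey for sparse linear models with many endogenous variables require the instruments to identify every coefficient strongly. We construct bands that remain honest with no rank or sensitivity condition and no lower bound on instrument strength. There may be fewer instruments than regressors. Let $s$ be the sparsity, $S$ the set of coefficients of interest, and $\Omega_j$ the variance of the orthogonal instrument for coefficient $j$. When the dimensions are polynomial in the sample size, the $j$th interval has length of order at most
$$\min\Big\{1,\ \Big(\frac{\log(e|S|)}{n\Omega_j}\Big)^{1/2}+\Big(\frac{s\log p}{n\Omega_j}\Big)^{3/4}\Big\}.$$
We show that this order is minimax at every strength. We also determine when Wald inference is possible. For a single coefficient and no rank condition, it is possible exactly when $s\log p=o((n\Omega_j)^{1/3})$.

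## 1. Introduction

This paper concerns the coefficients of the linear model
$$y_i=x_i'\beta_0+\xi_i,\qquad \mathrm E[z_i\xi_i]=0,\qquad i=1,\dots,n,$$
where any of the $p$ regressors may be endogenous. Both $p$ and the number $K$ of instruments may exceed $n$. In a demand equation with many prices, a researcher often has good cost shifters for some prices, poor ones for others, and none for the rest. She would like short intervals for the well-instrumented elasticities, and valid intervals for all those she reports, without knowing in advance which are which.

Belloni, Hansen and Newey [4] attach to each coefficient $j$ in a set $S$ an instrument $z'\mu_0^j$ that is uncorrelated with the other regressors. Assuming that $\beta_0$ and the $\mu_0^j$ are $s$-sparse, they obtain simultaneous bands with asymptotically exact coverage [4, Theorems 4 and 5]. Two identification conditions enter. The strength $\Omega_j=\mathrm E[x_jz'\mu_0^j]$ must be bounded away from zero for each $j\in S$. A normalized sensitivity $\kappa$, which is a sparse version of the smallest singular value of $\mathrm E[zx']$, must also be bounded away from zero. The second condition involves all $p$ regressors, and a single regressor without an instrument violates it.

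We remove both conditions. Write $L=\log\{n(1+p+K)\}$ and $\ell=\log(e|S|)$. Theorem 4 gives bands that are honest whatever the values of $\kappa$ and the $\Omega_j$, zero included, and each interval adapts to its own $\Omega_j$. Theorem 5 shows that if $\Omega_j\ge w_n^2$ on $S$ and $\kappa\ge\kappa_n$, where $0\le\kappa_n\le w_n$, then Wald bands have asymptotically exact coverage as soon as
$$sL\sqrt\ell=o(\sqrt n\,\kappa_n)\qquad\text{or}\qquad (sL)^3\ell^2=o(nw_n^2).\tag{1.1}$$
The first alternative contains the regime of [4]. The second places no condition on $\kappa$. Theorem 6 shows that the lengths are minimax without a rank condition, and that (1.1) is necessary for Wald inference on one coefficient.

We keep one restriction on the first stage besides the sparsity of $\mu_0^j$. The coefficients in the regression of the fitted value of $x_j$ on the other fitted values must be bounded in norm. Theorem 6 shows that this restriction cannot be dropped: without it, orthogonalization does not improve on the rate of a plug-in estimator.

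The difficulty is that $\beta_0$ cannot be estimated consistently, so the usual product of two estimation errors does not control the bias. We use instead that a preliminary estimator nearly solves the population moment conditions in sparse directions. The instrument is estimated by maximizing its covariance with $x_j$ subject to approximate orthogonality. The Lagrange multipliers of this program may be unidentified, but their size alone bounds the error of its solution. The program needs an $\ell_1$ penalty well above the noise level, which we calibrate with an estimate of $\Omega_j$.

The debiased procedures for many endogenous variables in [3, 4, 10, 16, 21] start from a consistent estimator of the whole coefficient vector. Breunig, Mammen and Simoni [7] let singular values tend to zero but keep full rank. Gautier and Rose [15] develop the sensitivities used here and give identification-robust confidence sets from sup-norm bounds on the moments. They also give bias-corrected bands, with a bias bound derived from the error of a preliminary estimator. Widening an interval by a bias bound is an idea we take from them and from [2]. In fixed dimension, identified coefficients of partially identified equations are studied in [14], and $n\Omega_j$ is, up to scale, the conditional concentration parameter of [22].

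The closest results without nuisance identification are those of Bennett, Kallus, Mao, Newey, Syrgkanis and Uehara [5, 6]. They prove asymptotic normality for strongly identified functionals when a critical radius $r$ satisfies $r^{3/2}=o(n^{-1/2})$. For $r^2=sL/n$ this is our cube-root condition at fixed strength, so that exponent is theirs. Our Condition R2 is a sparse form of their assumption, and bounding the bias by the smaller of two products also appears there. Their estimators are adversarial, need a test class that approximates the first stage of every candidate solution, and steer the nuisance estimate to a fixed limit.

Relative to these papers, we contribute uniform validity over all strengths of the target coefficients, the sharp dependence on that strength, simultaneous coverage of many coefficients by convex programs, and the matching lower bounds. Our regularity conditions are not nested with those of [4]. In particular, we assume identically distributed observations, and our tuning parameters depend on a moment bound, whereas theirs are pivotal.

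Section 2 describes the procedure and Section 3 states the results. The proofs are in the appendices.

## 2. Model and Method

Let $W=(y,x',z')'\in\mathbb R^d$, where $d=1+p+K$, and suppose that
$$y=x'\beta_0+\xi,\qquad \mathrm E[z\xi]=0.\tag{2.1}$$
Put $\Psi=\mathrm E[zx']$ and $\Sigma=\mathrm E[zz']$. Since (2.1) may have many solutions, a model is a pair consisting of a law for $W$ and a solution $\beta_0$. We write $\|\cdot\|$ for the Euclidean norm and set
$$\|v\|_*=\max\{\|v\|,\ \|v\|_1/\sqrt s\}.$$
The two norms agree on $s$-sparse vectors. When an estimate appears under $\mathrm E$, it is held fixed. A positive number divided by zero is $+\infty$.

Project each regressor on $z$, and regress the fitted value of $x_j$ on the other fitted values. With $\vartheta_0^j$ a coefficient vector and $z'\mu_0^j$ the residual, this gives
$$x_j=z'\mu_0^j+x_{-j}'\vartheta_0^j+v_j,\qquad \mathrm E[zv_j]=0,\qquad \mathrm E[x_{-j}z'\mu_0^j]=0.\tag{2.2}$$
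The decomposition exists for any rank of $\Psi$, although $\vartheta_0^j$ need not be unique. The variable $z'\mu_0^j$ is the projection of $x_j$ on the combinations of instruments that are orthogonal to $x_{-j}$, so it is the instrument of [4]. By (2.2), $\Omega_j=\mathrm E[(z'\mu_0^j)^2]$. We set
$$\omega_j=\Omega_j^{1/2},\qquad \bar\mu^j=\mu_0^j/\omega_j,$$
with $\bar\mu^j=0$ if $\omega_j=0$.

For a $K\times p$ matrix $G$, the normalized sensitivity is
$$\kappa(G)=\sqrt s\,\min\big\{\|G\theta\|_\infty:\ \|\theta\|=1,\ \|\theta_{J^c}\|_1\le\|\theta_J\|_1\text{ for some }|J|\le s\big\}.$$
We write $\kappa=\kappa(\Psi)$. It is zero if some regressor is uncorrelated with all the instruments.

As in split-sample IV [1], the instruments are estimated and used on different observations. Divide the sample into blocks $I_1$ and $I_2$ of size $m\le n/3$ and a block $I_3$ of size $N=n-2m$. Let $\mathbb E_k$ denote the average over $I_k$. Let $B\ge1$ be the bound in the conditions of Section 3. For a constant $A$, put
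$$\lambda=A\sqrt{L/m},\qquad r=\lambda\sqrt s .$$

The preliminary estimator is a Dantzig selector [9, 15] restricted to a ball:
$$\hat\beta\in\arg\min\big\{\|b\|_1:\ \|b\|\le B,\ \|\mathbb E_2[z(y-x'b)]\|_\infty\le\lambda\big\}.\tag{2.3}$$
We set $\hat\beta=0$ if the program is infeasible, and write $\hat\kappa=\kappa(\mathbb E_2[zx'])$.

For the instrument we use a penalized relative of the program in [19]:
$$\max_\mu\ \mathbb E_1[x_jz'\mu]-2T\lambda\|\mu\|_1\quad\text{subject to}\quad \mathbb E_1[(z'\mu)^2]\le1,\quad \|\mathbb E_1[x_{-j}z'\mu]\|_\infty\le\lambda.\tag{2.4}$$
It is solved twice. Its optimal value at $T=1$, denoted $\hat\omega_j$, estimates $\omega_j$. Then $\hat\mu^j$ is a maximizer at $T=T_j$, where
$$T_j=\max\{1,(\hat\omega_j/r)^{1/2}\}.$$
We retain the coefficients in $\hat S=\{j\in S:\hat\omega_j\ge Ar\}$.

For $j\in\hat S$, define the score $\psi_j=(y-x'\hat\beta)z'\hat\mu^j$ and
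$$\hat D_j=\mathbb E_3[x_jz'\hat\mu^j],\qquad \check\beta_j=\hat\beta_j+\frac{\mathbb E_3[\psi_j]}{\hat D_j},\qquad \hat\tau_j^2=\mathbb E_3[(\psi_j-\mathbb E_3[\psi_j])^2],\qquad \hat\sigma_j=\frac{\hat\tau_j}{|\hat D_j|}.$$
Let $c^*_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
$$\max_{j\in\hat S}\Big|\frac1{\sqrt N\hat\tau_j}\sum_{i\in I_3}g_i(\psi_{ij}-\mathbb E_3[\psi_j])\Big|,$$
where the $g_i$ are independent standard normal variables. The Wald band consists of the intervals
$$\big[\check\beta_j\pm c_\alpha^*\hat\sigma_j/\sqrt N\big].\tag{2.5}$$
The robust band has $\mathcal I_j=[-B,B]$ for $j\in S\setminus\hat S$. For $j\in\hat S$ it has
$$\mathcal I_j=\big[\check\beta_j\pm(c_\alpha^*\hat\sigma_j/\sqrt N+\hat b_j)\big]\cap[-B,B],\qquad \hat b_j=\frac{Ar^2}{\hat\omega_j\max\{\hat\kappa,(r\hat\omega_j)^{1/2}\}}.\tag{2.6}$$

Only $\hat\kappa$ is hard to compute. The Wald band does not use it, and Theorem 4 remains true when it is replaced by zero. The robust band uses the sparsity bound $s$. The Wald band also has an *$s$-free version*, in which $\hat S=S$ and $T_j=\max\{1,(n\hat\omega_j^2)^{1/6}\}$.

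## 3. Theoretical Results

Throughout, $\alpha\in(0,1)$ and $B$ are fixed, and $A$ is a fixed constant exceeding a threshold $A_0(B)$. The positive constants $c$ and $C$ depend only on $B$ and may change from line to line. All other quantities may depend on $n$. Probability statements hold uniformly over the models that satisfy the stated conditions.

### 3.1. Error Bounds for $\hat\beta$ in (2.3)

**Condition R1.**

(i) *The $W_i$ are i.i.d. and obey (2.1), with $\|\beta_0\|\le B$, $\|\beta_0\|_0\le s$ and $\max_{j\in S}\|\mu_0^j\|_0\le s$.*

(ii) *The smallest eigenvalue of $\Sigma$ is at least $B^{-2}$, and $\mathrm E[(W'\theta)^4]\le B^4$ for all unit vectors $\theta$.*

(iii) *For a given sequence $M_n\ge1$ and every set $\Theta$ of at most $d$ unit vectors, $\mathrm E[\max_{i\le n,\theta\in\Theta}(W_i'\theta)^4]\le M_n^4$.*

(iv) *$r\to0$ and $M_n^4L/m\to0$.*

The condition permits heteroskedasticity and polynomial tails. One can take $M_n$ of order $\sqrt L$ for sub-Gaussian data, and of order $(nd)^{1/q}$ if the variables $W'\theta$ have bounded $q$th moments for some $q>4$. Part (iii) applies to arbitrary directions, while the envelope in [4] applies to a specified list of them.

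**Theorem 1.** *Under Condition R1, with probability $1-o(1)$,*
$$\|\hat\beta-\beta_0\|_*\le\min\{2B,\ 4r/\hat\kappa\},\qquad |\hat\kappa-\kappa|\le2s\lambda,\qquad \max_{j\in S}\omega_j|\hat\beta_j-\beta_{0j}|\le Cr.$$

Thus $\hat\beta$ may be inconsistent, while its $j$th coordinate converges at the plug-in rate $r/\omega_j$.

### 3.2. Error Bounds for $\hat\omega_j$ and $\hat\mu^j$ in (2.4)

**Condition R2.** *For each $j\in S$, (2.2) holds for some $\vartheta_0^j$ with $\|\vartheta_0^j\|_*\le B$.*

The proof of Theorem 3 in [4] also uses (2.2), and treats $\vartheta_0^j$ as sparse. Here it need be neither sparse nor identified.

For an example, take $\Sigma=I$, $x_{-1}=\Pi'z_{-1}+\varepsilon$ and $x_1=\omega z_1+x_{-1}'\vartheta+v_1$, where $(\varepsilon,v_1)$ is orthogonal to $z$ and $\|\vartheta\|_*\le B$. Then $\mu_0^1=\omega e_1$, and Condition R2 holds for $S=\{1\}$. The matrix $\Pi$ may be dense, of low rank, or zero.

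Define
$$\eta_j=\frac1{T_j}+\frac{T_jr}{\omega_j}.$$

**Theorem 2.** *Under Conditions R1 and R2, and for either choice of $T_j$, with probability $1-o(1)$ we have for all $j\in S$*
$$|\hat\omega_j-\omega_j|\le8Br,\qquad \|\hat\mu^j-\bar\mu^j\|_*\le C\eta_j.$$

The bound does not tend to zero at the customary penalty level $T_j=1$. It is smallest for $T_j$ of order $(\omega_j/r)^{1/2}$, where it is of order $(r/\omega_j)^{1/2}$.

### 3.3. Linear Representation and Simultaneous Confidence Bands

**Condition R.** *Conditions R1 and R2 hold, $M_n^4L^5/n\to0$, and $\mathrm E[(y-x'b)^2(z'\mu_0^j)^2]\ge B^{-2}\Omega_j$ for all $j\in S$ and $\|b\|\le B$.*

The last requirement holds if $\operatorname{Var}(y\mid x,z)\ge B^{-2}$. Let $\mathcal M_n$ be the set of models satisfying Condition R. Let $\tau_j^2$ be the variance of $\psi_j$ given the first two blocks.

**Theorem 3 (Uniform Linear Representation).** *Assume Condition R, and use either version of the procedure. There are $c$ and $C$ such that, with probability $1-o(1)$, every $j\in\hat S$ with $\eta_j\le c$ satisfies $c\le\tau_j\le C$, $|\hat D_j/\omega_j-1|\le C\eta_j\le1/2$, and*
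$$\big|\hat D_j(\check\beta_j-\beta_{0j})-(\mathbb E_3-\mathrm E)[\psi_j]\big|\le Cr\min\{\eta_j,\ r/\hat\kappa\}.\tag{3.1}$$

The score $\psi_j$ need not converge, because $\hat\beta$ need not. Given the first two blocks, however, the leading term is an average of centered i.i.d. variables. This suffices for our main result.

**Theorem 4 (Honest Bands without a Rank Condition).** *The band (2.6) satisfies*
$$\liminf_{n\to\infty}\ \inf_{\mathcal M_n}\ \mathrm P\big(\beta_{0j}\in\mathcal I_j\text{ for all }j\in S\big)\ge1-\alpha.$$
*With probability $1-o(1)$, for all $j\in S$,*
$$\operatorname{length}(\mathcal I_j)\le C'\min\Big\{1,\ \frac1{\omega_j}\sqrt{\frac\ell n}+\Big(\frac r{\omega_j}\Big)^{3/2}\Big\},\tag{3.2}$$
*where $C'$ depends only on $A$, $B$ and $\alpha$. Both statements remain true if $\hat\kappa$ in (2.6) is replaced by any smaller nonnegative number.*

With zero in place of $\hat\kappa$, the proof uses the sparsity of $\beta_0$ only through the bound $\|\beta_0\|_1\le B\sqrt s$.

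We next give conditions under which the allowance $\hat b_j$ is negligible. For $w_n>0$ and $0\le\kappa_n\le w_n$, let $\mathcal M_n(w_n,\kappa_n)$ consist of the models in $\mathcal M_n$ with $\min_{j\in S}\omega_j\ge w_n$ and $\kappa\ge\kappa_n$. Put
$$\Delta_n=\frac{\sqrt n\,r^2}{\max\{\kappa_n,(rw_n)^{1/2}\}}.$$

**Theorem 5 (Exact Coverage).** *Suppose that $\Delta_n\ell^{1/2}\to0$. The following hold uniformly over $\mathcal M_n(w_n,\kappa_n)$.*

(i) *We have $\hat S=S$ with probability $1-o(1)$, and the simultaneous coverage probabilities of both (2.5) and (2.6) converge to $1-\alpha$.*

(ii) *Uniformly in $j\in S$, $\sqrt N(\check\beta_j-\beta_{0j})/\hat\sigma_j$ is asymptotically standard normal.*

(iii) *If $\sqrt n\,r^2/\kappa_n\to0$, then $\max_{j\in S}|\hat\sigma_j/\sigma_j-1|\to0$ in probability, where $\sigma_j^2=\Omega_j^{-2}\mathrm E[(\xi z'\mu_0^j)^2]$.*

*If $\Delta_n\ell^{3/4}\to0$, the statements about (2.5), $\check\beta_j$ and $\hat\sigma_j$ also hold for the $s$-free version.*

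Neither $w_n$ nor $\kappa_n$ enters the procedure. For $m=\lfloor n/3\rfloor$,
$$\Delta_n\asymp\min\Big\{\frac{sL}{\sqrt n\,\kappa_n},\ \Big(\frac{(sL)^3}{nw_n^2}\Big)^{1/4}\Big\},$$
which gives (1.1). By comparison, Theorem 5 of [4] takes $w_n$ and $\kappa_n$ constant and requires $sL\log^{3/2}(n|S|)=o(\sqrt n)$.

If our growth conditions hold for $m=\lfloor n/3\rfloor$, they still hold when $m/n\to0$ slowly enough. Then $N/n\to1$, and part (iii) shows that in the regime of [4] our standard errors agree with theirs to first order.

### 3.4. Lower Bounds

Let $r_0=\sqrt{s\log p/n}$, and let $\Delta_n^0$ be $\Delta_n$ with $r_0$ in place of $r$.

**Theorem 6.** *Suppose that $K=p\to\infty$, $2\le s\le p^{1/3}$, $1\in S$, $|S|\le p/2$, $n^{-1/2}\le w_n\le1$ and $0\le\kappa_n\le w_n$. Suppose that $B$ and $M_n/\sqrt L$ exceed a large enough absolute constant, and let $\alpha<1/2$.*

(i) *Consider any band whose simultaneous coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal M_n(w_n,\kappa_n)$. There are models in this class, with $\omega_j=4w_n$ for all $j\in S$, under which its longest interval has length at least*
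$$c_\alpha\min\Big\{1,\ \frac{\sqrt\ell+\Delta_n^0}{\sqrt n\,w_n}\Big\}$$
*with probability at least $1/2-\alpha-o(1)$. The constant $c_\alpha>0$ depends only on $\alpha$.*

(ii) *If $\Delta_n^0\not\to0$, there are no statistics $\tilde\beta_1$ and $\tilde\sigma>0$ such that, uniformly over $\mathcal M_n(w_n,\kappa_n)$, $\omega_1\tilde\sigma=O_{\mathrm P}(1)$ and $\sqrt n(\tilde\beta_1-\beta_{01})/\tilde\sigma$ is asymptotically standard normal.*

(iii) *If $\kappa_n=0$ and Condition R2 is deleted from the definition of the class, then (i) holds with the length $c_\alpha\min\{1,r_0/w_n\}$.*

Suppose that $p$ is at least a fixed positive power of $n$ and that $m=\lfloor n/3\rfloor$, so that $r\asymp r_0$. For $\kappa_n=0$ we have $\Delta_n^0/(\sqrt nw_n)=(r_0/w_n)^{3/2}$, so part (i) matches (3.2). For $S=\{1\}$, under the growth requirements of Condition R, part (ii) and Theorem 5 show that Wald inference on the scale $(n\Omega_1)^{-1/2}$ is possible if and only if
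$$s\log p=o\big(\max\{\sqrt n\,\kappa_n,\ (nw_n^2)^{1/3}\}\big).$$

Part (iii) says that without Condition R2 the plug-in rate of Theorem 1 is already optimal, even when $s=2$ and the target is strongly instrumented. Graham and Rotnitzky [17] describe a related failure of Wald intervals in ill-posed inverse problems.

## Appendix A: Proofs of Section 3

Write $\delta=\hat\beta-\beta_0$ and $u_j=\hat\mu^j-\bar\mu^j$. The vector $\delta$ depends only on $I_2$, and $u_j$ depends only on $I_1$. Condition R1 gives $\omega_j\le B$ and $\|\bar\mu^j\|_*\le B$. We take $n$ so large that $\lambda\le r\le1$.

Apply Lemma 1 to each block, with $\Theta$ consisting of the coordinate vectors and the coefficient vectors of the following linear forms, for $j\in S$:

- on $I_1$, the forms $z'\bar\mu^j$, $v_j$, $x_{-j}'\vartheta_0^j$ and $x_{-j}'\delta_{-j}$;
- on $I_2$, the forms $\xi$, $z'\bar\mu^j$ and $z'u_j$;
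- on $I_3$, the forms $z'\hat\mu^j$.

Each list is independent of the block to which it is applied. Let $\mathcal E$ be the event on which the conclusions for $I_1$ and $I_2$ and the conclusion of Lemma 2 all hold. It depends only on the first two blocks. Let $\mathcal E'$ be the event on which the conclusion for $I_3$ holds. Both have probability $1-o(1)$.

**Proof of Theorem 1.** Work on $\mathcal E$. The coefficient vector of $\xi$ has norm at most $2B$, so $\|\mathbb E_2[z\xi]\|_\infty\le\lambda$ and $\beta_0$ is feasible in (2.3). Hence $\|\hat\beta\|_1\le\|\beta_0\|_1\le B\sqrt s$, and
$$\|\delta\|_*\le2B,\qquad \|\mathbb E_2[zx']\delta\|_\infty\le2\lambda.$$
With $J$ the support of $\beta_0$, we also have $\|\delta_{J^c}\|_1\le\|\delta_J\|_1$. Therefore $\hat\kappa\|\delta\|\le2r$ and $\|\delta\|_*\le2\|\delta\|$, which proves the first claim.

The unit vectors in the definition of $\kappa(\cdot)$ satisfy $\|\theta\|_1\le2\sqrt s$, and the entries of $\mathbb E_2[zx']-\Psi$ are at most $\lambda$ in absolute value. This proves the second claim.

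For $a\in\{\bar\mu^j,u_j\}$, Lemma 1 gives
$$|a'\Psi\delta|\le|a'\mathbb E_2[zx']\delta|+|(\mathbb E_2-\mathrm E)[(z'a)(x'\delta)]|\le2\lambda\|a\|_1+\lambda\|a\|\|\delta\|_1\le Cr\|a\|_*.\tag{A.1}$$
By (2.2), $(\bar\mu^j)'\Psi\delta=\omega_j\delta_j$, which proves the third claim. ∎

**Proof of Theorem 2.** Work on $\mathcal E$, fix $j$, and drop it from $\omega_j,\bar\mu^j,\hat\mu^j,v_j,T_j,\eta_j$. Let $\langle a,b\rangle=\mathbb E_1[(z'a)(z'b)]$, with seminorm $\|\cdot\|_{\hat\Sigma}$. The coefficient vector of $v$ has norm at most $3B^2$, so $\|\mathbb E_1[zv]\|_\infty\le\lambda$. By (2.2) and Condition R2, every feasible $\mu$ in (2.4) satisfies
$$\big|\mathbb E_1[x_jz'\mu]-\omega\langle\bar\mu,\mu\rangle-\mathbb E_1[zv]'\mu\big|\le\lambda\|\vartheta_0^j\|_1\le Br.\tag{A.2}$$
If $\omega=0$, this and the feasibility of zero give $0\le\hat\omega_j\le Br$, while $\eta=\infty$. So assume that $\omega>0$.

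*Step 1 (The value).* Let $h=\|\bar\mu\|_{\hat\Sigma}$. Lemma 1 gives $|h^2-1|\le\lambda/4$ and $\|\mathbb E_1[x_{-j}z'\bar\mu]\|_\infty\le\lambda/4$. Thus $h\ge1/2$, and $\mu^*=\bar\mu/h$ is feasible with $\|\mu^*\|_{\hat\Sigma}=1$.

Take $T=1$. By (A.2), the objective is at most $\omega h+Br$ at every feasible point. At $\mu^*$ it is at least $\omega h-Br-3\lambda\|\mu^*\|_1\ge\omega h-7Br$. Since $\omega|h-1|\le Br$, we obtain $|\hat\omega_j-\omega|\le8Br$.

*Step 2 (The maximizer).* Now take $T=T_j\ge1$. Let $t=2T\lambda$, let $a=\hat\mu-\mu^*$, and let $J$ be the support of $\mu^*$. Comparing the objective at $\hat\mu$ and $\mu^*$ by means of (A.2) gives
$$\omega h(1-\langle\mu^*,\hat\mu\rangle)\le2Br+\lambda\|a\|_1+t(2\|a_J\|_1-\|a\|_1).$$
Because $\|\hat\mu\|_{\hat\Sigma}\le1$, we have $\|a\|_{\hat\Sigma}^2\le2(1-\langle\mu^*,\hat\mu\rangle)$. Using $\lambda\le t/2$ and then Lemma 2,
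$$\frac\omega4\|a\|_{\hat\Sigma}^2+\frac t2\|a\|_1\le2Br+2t\sqrt s\|a\|\le2Br+2B^5t\sqrt s\|a\|_{\hat\Sigma}+\frac t4\|a\|_1.$$
The middle term on the right is at most $\omega\|a\|^2_{\hat\Sigma}/8+8B^{10}t^2s/\omega$. Since $t\sqrt s=2Tr$, it follows that
$$\omega\|a\|_{\hat\Sigma}^2+Tr\,\frac{\|a\|_1}{\sqrt s}\le C\Big(r+\frac{T^2r^2}\omega\Big)=CTr\eta.$$
Hence $\|a\|_1/\sqrt s\le C\eta$ and $\|a\|_{\hat\Sigma}^2\le C(Tr/\omega)\eta\le C\eta^2$. Lemma 2 now gives $\|a\|\le C\eta$. Finally, $\|\mu^*-\bar\mu\|_*\le C\lambda\le Cr/\omega\le C\eta$. ∎

**Proof of Theorem 3.** Work on $\mathcal E\cap\mathcal E'$ and suppose that $\eta_j\le1$. Then $\|u_j\|_*\le C\eta_j$ and $\|\hat\mu^j\|_*\le C$. Note also that $\lambda\le r\le\omega_j\eta_j$.

*Step 1 (The denominator).* For $a\in\{\vartheta_0^j,\delta_{-j}\}$, the last constraint in (2.4) and Lemma 1 on $I_1$ give
$$|\mathrm E[(z'\hat\mu^j)x_{-j}'a]|\le\lambda\|a\|_1+\lambda\|a\|\|\hat\mu^j\|_1\le Cr\|a\|_*.\tag{A.3}$$
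By (2.2),
$$\mathrm E[x_jz'u_j]=\omega_j(\bar\mu^j)'\Sigma u_j+\mathrm E[(z'\hat\mu^j)x_{-j}'\vartheta_0^j],$$
so that
$$|\mathrm E[x_jz'u_j]|\le C(\omega_j\eta_j+r)\le C\omega_j\eta_j.\tag{A.4}$$
Lemma 1 on $I_3$ gives $|(\mathbb E_3-\mathrm E)[x_jz'\hat\mu^j]|\le C\lambda$. Together with $\mathrm E[x_jz'\bar\mu^j]=\omega_j$, this yields $|\hat D_j-\omega_j|\le C\omega_j\eta_j$.

*Step 2 (The remainder).* Since $\mathrm E[\psi_j]=-\mathrm E[(z'\hat\mu^j)x'\delta]$, the definition of $\check\beta_j$ gives
$$\hat D_j(\check\beta_j-\beta_{0j})-(\mathbb E_3-\mathrm E)[\psi_j]=\delta_j(\mathbb E_3-\mathrm E)[x_jz'\hat\mu^j]-R_j,$$
where $R_j=\mathrm E[(z'\hat\mu^j)x_{-j}'\delta_{-j}]$. By Theorem 1, $|\delta_j|\le C\min\{\eta_j,r/\hat\kappa\}$. The first term on the right therefore obeys the bound in (3.1).

We bound $R_j$ in two ways. First, (A.3) and Theorem 1 give $|R_j|\le Cr^2/\hat\kappa$. Second, the orthogonality in (2.2) lets us replace $\hat\mu^j$ by $u_j$, so
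$$R_j=u_j'\Psi\delta-\delta_j\mathrm E[x_jz'u_j].$$
By (A.1), (A.4) and $\omega_j|\delta_j|\le Cr$, both terms are at most $Cr\eta_j$ in absolute value. This proves (3.1).

*Step 3 (The variance).* This step uses only $\mathcal E$. By (A.1), $|\mathrm E[\psi_j]|\le Cr$. The Cauchy–Schwarz inequality and the fourth-moment bound give $\mathrm E[(y-x'\hat\beta)^2(z'u_j)^2]^{1/2}\le C\eta_j$. As $r\le B\eta_j$, we get
$$\big|\tau_j-\mathrm E[(y-x'\hat\beta)^2(z'\bar\mu^j)^2]^{1/2}\big|\le C\eta_j.\tag{A.5}$$
The square root lies in $[B^{-1},C]$ by Condition R. Taking $c$ small completes the proof. ∎

**Proof of Theorem 4.** Take $A\ge16B$. On $\mathcal E$, Theorem 2 gives $\hat\omega_j/2\le\omega_j\le3\hat\omega_j/2$ for $j\in\hat S$. Hence
$$\eta_j\le3(r/\hat\omega_j)^{1/2}\le3A^{-1/2}.\tag{A.6}$$
For $A$ large, Theorem 3 applies to every $j\in\hat S$ and gives $\hat D_j\ge\hat\omega_j/4$. Dividing (3.1) by $\hat D_j$ bounds the remainder by
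$$\frac{Cr^2}{\hat\omega_j\max\{\hat\kappa,(r\hat\omega_j)^{1/2}\}}.$$
Since $C$ depends only on $B$, this is at most $\hat b_j$ for $A$ large. The intervals with $j\notin\hat S$ always cover. Thus on $\mathcal E\cap\mathcal E'$ the band covers whenever $\hat S$ is empty or
$$Z_n:=\max_{j\in\hat S}\sqrt N\,|(\mathbb E_3-\mathrm E)[\psi_j]|/\hat\tau_j\le c_\alpha^*.$$

Condition on a realization of the first two blocks in $\mathcal E$ for which $\hat S$ is nonempty. We have $\tau_j\ge c$ and $2\psi_j^2\le(y-x'\hat\beta)^4+(z'\hat\mu^j)^4$. These bounds involve at most $d$ linear forms with bounded coefficient vectors, so $\mathrm E[\max_{i\in I_3,j\in\hat S}\psi_{ij}^2]\le CM_n^4$. By Lemma 3, the conditional probability that $Z_n\le c_\alpha^*$ tends to $1-\alpha$, uniformly over such realizations. This proves the coverage claim.

Every interval has length at most $2B$. For $j\in\hat S$, Lemma 3 and Theorem 3 give $\hat\sigma_j\le C/\omega_j$ with probability $1-o(1)$. Also $c_\alpha^*\le\{2\log(2|S|/\alpha)\}^{1/2}$ by a union bound, and $\hat b_j\le CA(r/\omega_j)^{3/2}$. For $j\notin\hat S$, Theorem 2 gives $\omega_j\le2Ar$, so $(r/\omega_j)^{3/2}$ is bounded below. This proves (3.2).

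Decreasing $\hat\kappa$ in (2.6) only widens the band, and the length bound did not use $\hat\kappa$. ∎

**Proof of Theorem 5.** Put $k=nr^2$, and note that $\sqrt k\ge\sqrt n\lambda\ge1$. By passing to subsequences, we may assume that one of two cases holds for all $n$.

- (a) $\kappa_n\le(rw_n)^{1/2}$. Then $(r/w_n)^{1/2}=\Delta_n/\sqrt k\to0$.
- (b) $\kappa_n>(rw_n)^{1/2}$. Then $r/w_n\le r/\kappa_n=\Delta_n/\sqrt k\to0$. Moreover $s\lambda/\kappa_n=\Delta_n/(\sqrt n\lambda)\to0$, so Theorem 1 gives $\hat\kappa\ge\kappa_n/2$ on $\mathcal E$ for large $n$.

In both cases, Theorem 2 shows that on $\mathcal E$ we have $\max_{j\in S}|\hat\omega_j/\omega_j-1|\to0$, and $\hat S=S$ for large $n$. Let
$$Q_n=\sqrt n\,r\max_{j\in S}\min\{\eta_j,r/\hat\kappa\}.$$

For the first choice of $T_j$, (A.6) gives $\max_j\eta_j\le C(r/w_n)^{1/2}\to0$. In both cases it follows that $Q_n\le C\Delta_n$ and $\max_j\sqrt n\,\omega_j\hat b_j\le CA\Delta_n$.

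For the $s$-free choice, put $\Lambda=\sqrt n\,w_n=\sqrt k\,w_n/r\to\infty$. Then
$$\max_j\eta_j\le C(\Lambda^{-1/3}+\sqrt k\,\Lambda^{-2/3}).$$
In case (a), $\sqrt k\Lambda^{-1/3}=\Delta_n^{2/3}$, so $\sqrt k\max_j\eta_j\le C\Delta_n^{2/3}$ for large $n$. In case (b), $k\le\Delta_n\Lambda$, so $\max_j\eta_j\le C\Lambda^{-1/6}$, and $Q_n\le2\Delta_n$. In either case $\max_j\eta_j\to0$ and $Q_n\le C\Delta_n^{2/3}$.

Under the stated growth conditions, $Q_n$ is therefore bounded on $\mathcal E$ by a deterministic sequence that is $o(\ell^{-1/2})$. By Theorem 3 and Lemma 3, with probability $1-o(1)$,
$$\max_{j\in S}\Big|\frac{\sqrt N(\check\beta_j-\beta_{0j})}{\hat\sigma_j}-\frac{\sqrt N(\mathbb E_3-\mathrm E)[\psi_j]}{\hat\tau_j}\Big|\le CQ_n.$$
For the band (2.6) we also have $\max_j\sqrt N\hat b_j/\hat\sigma_j\le CA\Delta_n=o(\ell^{-1/2})$. Parts (i) and (ii) follow from Lemma 3, applied conditionally as in the preceding proof.

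Under the hypothesis of (iii), the argument in case (b) gives $\hat\kappa\ge\kappa_n/2$ and $\|\delta\|\le8r/\kappa_n\to0$. By (A.5), $|\tau_j-\omega_j\sigma_j|\le C(\eta_j+\|\delta\|)\to0$, and $\omega_j\sigma_j\ge B^{-1}$ by Condition R. Since $\hat\tau_j/\tau_j$ and $\hat D_j/\omega_j$ tend to one uniformly in $j$, part (iii) follows. ∎

**Proof of Theorem 6.** We use a mixture over sparse perturbations, as in [8]. The perturbation is placed on weakly instrumented regressors, and their strength is chosen as small as the class allows. Write $w=w_n$ and put
$$\rho=\min\{w/2,\ r_0/8\},\qquad \varsigma=4\max\{\kappa_n,(\rho w)^{1/2}\},\qquad \gamma=\frac{\rho^2}{4w\varsigma}.$$
Then $4\rho\le\varsigma\le4w$. Considering the two possible values of $\rho$ shows that, for an absolute constant $c_0>0$,
$$\gamma\ge c_0\min\{1,\ \Delta_n^0/(\sqrt n\,w)\}.\tag{A.7}$$

*Step 1 (The models).* Let $D$ be diagonal, with entries $4w$ on $S$ and $\varsigma$ elsewhere. Let $z,\varepsilon_x\sim\mathcal N(0,I_p)$ and $\varepsilon_y\sim\mathcal N(0,1)$ be independent. For $\phi\in\mathbb R^p$ supported outside $S$, let $P_\phi$ be the law of $W$ when
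$$x=Dz+\phi z_1+\varepsilon_x,\qquad y=\phi'z+(1-\|\phi\|^2)^{1/2}\varepsilon_y.$$
We use $\phi=0$, with $\beta_0=0$, and the set $\mathcal F$ of vectors having $s-1$ entries outside $S$ equal to $\rho/\sqrt{s-1}$ and all other entries zero.

For $\phi\in\mathcal F$ we have $\Psi=D+e_1\phi'$ and $\mathrm E[zy]=\phi$. Direct substitution verifies (2.1) and (2.2) with
$$\beta_0=\frac\phi\varsigma-\gamma e_1,\qquad \vartheta_0^1=\frac{4w\,\phi_{-1}}{\varsigma^2+\rho^2},\qquad \mu_0^1=\frac{4w\varsigma}{\varsigma^2+\rho^2}(\varsigma e_1-\phi).$$
These vectors are $s$-sparse, and
$$\|\beta_0\|\le1,\qquad \|\vartheta_0^1\|\le\frac{4w\rho}{\varsigma^2}\le\frac14,\qquad \omega_1=\frac{4w\varsigma}{(\varsigma^2+\rho^2)^{1/2}}\ge w.$$
For the other $j\in S$, and for all $j\in S$ under $P_0$, we have $\mu_0^j=4we_j$ and $\vartheta_0^j=0$.

If $\|\theta\|=1$ and $\|\theta\|_1\le2\sqrt s$, then $2\sqrt s\|\Psi\theta\|_\infty\ge\theta'\Psi\theta\ge\varsigma-\rho$. Hence $\kappa\ge3\varsigma/8\ge\kappa_n$. The vector $W$ is Gaussian with covariance bounded in operator norm, and $\operatorname{Var}(y\mid x,z)\ge3/4$. All these models therefore belong to $\mathcal M_n(w_n,\kappa_n)$.

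*Step 2 (The mixture is close to $P_0$).* The likelihood ratio $f_\phi=dP_\phi/dP_0$ is the product of a factor for $x$ given $z$ and a factor for $(y,z_{S^c})$. Let $a=\phi'\tilde\phi\in[0,1/4]$ for $\phi,\tilde\phi\in\mathcal F$.

Under $P_0$, the product of the two factors for $x$ has conditional mean $\exp(az_1^2)$ given $(y,z)$. For the remaining factors, recall that the likelihood ratios of $\mathcal N(0,I+G)$ and $\mathcal N(0,I+\tilde G)$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-G\tilde G)^{-1/2}$ when $G$ and $\tilde G$ have operator norm below one. Here this equals $(1-a)^{-1}$. Since $z_1$ is independent of $(y,z_{S^c})$ under $P_0$,
$$\mathrm E_0[f_\phi f_{\tilde\phi}]=(1-2a)^{-1/2}(1-a)^{-1}\le e^{4a}.$$

Let $\bar P$ be the average of $P_\phi^{\otimes n}$ over $\mathcal F$. For independent uniform draws $\phi,\tilde\phi$, let $H$ be the size of the intersection of their supports. Then $4na\le(H/8)\log p$. The moment generating function of the hypergeometric variable $H$ is at most that of its binomial counterpart [18, Theorem 4]. Therefore
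$$1+\chi^2(\bar P,P_0^{\otimes n})\le\mathrm E[p^{H/8}]\le(1+2sp^{-7/8})^s\to1,$$
and the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero.

*Step 3 (Part (i)).* The first interval contains $0$ with probability at least $1-\alpha-o(1)$ under $P_0^{\otimes n}$. It contains $-\gamma$ with the same lower bound on the probability under $\bar P$, and hence under $P_0^{\otimes n}$. Its length is thus at least $\gamma$ with probability at least $1-2\alpha-o(1)$.

For the term involving $\ell$, put $\epsilon=(1/2-\alpha)^2$ and $h=\min\{w/2,(\epsilon\ell/(2n))^{1/2}\}$. For $j\in S$, modify $P_0$ by setting $y=hz_j+(1-h^2)^{1/2}\varepsilon_y$. This model is in the class, with $\beta_0=he_j/(4w)$. By the determinant formula, the uniform mixture over $j$ has $\chi^2$-divergence from $P_0^{\otimes n}$ equal to
$$\frac{(1-h^2)^{-n}-1}{|S|}\le\frac{(e|S|)^\epsilon-1}{|S|}\le e\epsilon.$$
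Its total variation distance from $P_0^{\otimes n}$ is therefore at most $\sqrt\epsilon$. Under the mixture, some interval contains $h/(4w)$ with probability at least $1-\alpha-o(1)$. So under $P_0^{\otimes n}$, with probability at least $1/2-\alpha-o(1)$, some interval contains both $0$ and $h/(4w)$. Taking the larger of $\gamma$ and $h/(4w)$ and using (A.7) proves (i).

*Step 4 (Parts (ii) and (iii)).* Suppose that statistics as in (ii) exist. Put $Z=\sqrt n\tilde\beta_1/\tilde\sigma$ and $\Gamma=\sqrt n\gamma/\tilde\sigma>0$. By Step 2, both $Z$ and $Z+\Gamma$ are asymptotically standard normal under $P_0^{\otimes n}$. With $\Phi$ the normal distribution function, $\mathrm E_0[\Phi(Z+\Gamma)-\Phi(Z)]\to0$. As $Z$ is tight, $\Gamma\to0$ in probability.

On the other hand, (A.7) and $\sqrt n\,w\ge1$ show that $\sqrt n\,w\gamma$ is bounded away from zero along a subsequence. This contradicts $w\tilde\sigma=O_{\mathrm P}(1)$.

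For (iii), take $\varsigma=4\rho$. Steps 1 and 2 are unchanged apart from the bound on $\vartheta_0^1$, which is no longer required. The first paragraph of Step 3 now applies with $\gamma=\rho/(16w)$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 1.** *Assume Condition R1 and $A\ge32B^4$. Let $\Theta\subset\mathbb R^d$ have at most $5d$ elements, contain the coordinate vectors, and be independent of the block $I_k$. With probability $1-o(1)$, for all $\theta,\tilde\theta\in\Theta$,*
$$\big|(\mathbb E_k-\mathrm E)[(W'\theta)(W'\tilde\theta)]\big|\le\frac\lambda{4B^2}\|\theta\|\|\tilde\theta\|.$$
*On the same event, the bound holds for all $\theta\in\Theta$ and all $\tilde\theta\in\mathbb R^d$ with $\|\tilde\theta\|_1$ in place of $\|\tilde\theta\|$.*

*Proof.* Condition on $\Theta$ and normalize its nonzero elements. Let $q=|I_k|\ge m$, $U=B^2\sqrt{q/L}$ and $X=(W'\theta)(W'\tilde\theta)$, so that $\mathrm E[X^2]\le B^4$.

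The probability that $|X_i|>U$ for some observation and some pair is at most $5M_n^4/U^2\to0$. Replacing $X$ by $X1\{|X|\le U\}$ changes its mean by at most $B^4/U=B^2\sqrt{L/q}$. By Bernstein's inequality, the truncated average is within $7B^2\sqrt{L/q}$ of its mean except with probability $2e^{-3L}$. A union bound over at most $25d^2$ pairs proves the first claim. The second follows by expanding $\tilde\theta$ in coordinates. ∎

The next lemma is a version of the small-ball argument of [20].

**Lemma 2.** *Under Condition R1, with probability $1-o(1)$, for all $a\in\mathbb R^K$,*
$$\|a\|\le B^5\,\mathbb E_1[(z'a)^2]^{1/2}+\frac{\|a\|_1}{8\sqrt s}.$$

*Proof.* Hölder's inequality gives
$$\mathrm E|z'a|\ge\mathrm E[(z'a)^2]^{3/2}/\mathrm E[(z'a)^4]^{1/2}\ge B^{-5}\|a\|.$$
Let $\zeta=\sup_{\|a\|_1\le1}|(\mathbb E_1-\mathrm E)[|z'a|]|$. Then $\|a\|\le B^5\mathbb E_1[(z'a)^2]^{1/2}+B^5\zeta\|a\|_1$.

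Symmetrization and contraction give $\mathrm E\zeta\le4\mathrm E\|\mathbb E_1[\epsilon z]\|_\infty$, where the $\epsilon_i$ are independent random signs. For independent centered vectors $X_i\in\mathbb R^K$, Lemma 8 of [12] bounds $\mathrm E\|\sum_iX_i\|_\infty$ by an absolute constant times
$$\Big(\max_j\sum_i\mathrm E[X_{ij}^2]\,\log 2K\Big)^{1/2}+\mathrm E\big[\max_{i,j}X_{ij}^2\big]^{1/2}\log 2K.$$
Hence $\mathrm E\zeta\le C(\sqrt{L/m}+M_nL/m)\le C\sqrt{L/m}$ for large $n$. It follows that $\sqrt s\,\zeta=O_{\mathrm P}(r)=o_{\mathrm P}(1)$. ∎

The last lemma uses three published results, whose constants are absolute.

- **(G1)** [13, Theorem 2.1]. Let $Y_1,\dots,Y_N\in\mathbb R^k$ be i.i.d. and centered, with coordinate variances in $[1/2,2]$ and $\|Y_i\|_\infty\le2U$, where $U\ge1$. The Kolmogorov distance between $\|N^{-1/2}\sum_iY_i\|_\infty$ and $\|\mathcal N(0,\operatorname{Cov}Y_1)\|_\infty$ is at most $C\{U^2\log^5(2kN)/N\}^{1/4}$.
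- **(G2)** [11, Lemma 3.1]. If $V$ has unit diagonal and $\epsilon=\max_{j,l}|V_{jl}-\tilde V_{jl}|$, the Kolmogorov distance between $\|\mathcal N(0,V)\|_\infty$ and $\|\mathcal N(0,\tilde V)\|_\infty$ is at most $C\epsilon^{1/3}\{1\vee\log(2k/\epsilon)\}^{2/3}$.
- **(G3)** [12, Theorem 3]. If $V$ has unit diagonal, $\|\mathcal N(0,V)\|_\infty$ lies in any given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log2k}$.

**Lemma 3.** *Let $\psi_1,\dots,\psi_N$ be i.i.d. vectors in $\mathbb R^k$, where $1\le k\le|S|$, with coordinate standard deviations $\tau_j\ge c$ and $\mathrm E[\max_{i,j}\psi_{ij}^2]\le CM_n^4$. Suppose that $M_n^4L^5/n\to0$. Define $\hat\tau_j$ and $c_\alpha^*$ as in Section 2, and put $Z_{nj}=\sqrt N(\mathbb E_3-\mathrm E)[\psi_j]/\hat\tau_j$. Uniformly over such laws, $\max_j|\hat\tau_j/\tau_j-1|\to0$ in probability, each $Z_{nj}$ is asymptotically standard normal, and*
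$$\mathrm P\big(\max_j|Z_{nj}|\le c_\alpha^*+\epsilon_n\big)\to1-\alpha$$
*for every real sequence with $\epsilon_n\sqrt\ell\to0$.*

*Proof.* Let $X_{ij}=(\psi_{ij}-\mathrm E[\psi_{ij}])/\tau_j$, $V=\operatorname{Cov}X_1$ and $F_i=\|X_i\|_\infty$. Then $\mathrm E[\max_iF_i^2]\le H^2:=CM_n^4$. Choose $U\ge1$ with $H/U\to0$ and $U^2L^5/N\to0$. By Markov's inequality, $\mathrm P(\max_iF_i>U)\to0$.

The events $\{F_i>U\ge\max_{l\ne i}F_l\}$ are disjoint. By independence,
$$N\,\mathrm E[F_1^21\{F_1>U\}]\,\mathrm P(\max_lF_l\le U)\le H^2,$$
so $\mathrm E[F_1^21\{F_1>U\}]\le2H^2/N$ for large $n$. Put $\nu=\mathrm E[X_11\{F_1\le U\}]$ and $Y_i=X_i1\{F_i\le U\}-\nu$. Then $\|Y_i\|_\infty\le2U$ and $\|\nu\|_\infty\le2H^2/(NU)$. Both $\sqrt N\|\nu\|_\infty$ and the entries of $\operatorname{Cov}Y_1-V$ are $o(L^{-2})$. With probability $1-o(1)$, $X_i=Y_i+\nu$ for all $i$.

Let $\bar Y$ be the average of the $Y_i$. Bernstein's inequality and a union bound give $\sqrt N\|\bar Y\|_\infty=O_{\mathrm P}(\sqrt L)$. They also show that the sample covariance of the $Y_i$ differs from $\operatorname{Cov}Y_1$ by $O_{\mathrm P}(U\sqrt{L/N})=o_{\mathrm P}(L^{-2})$, uniformly over entries. Consequently $\max_j|\hat\tau_j/\tau_j-1|=o_{\mathrm P}(L^{-2})$, the sample correlation matrix is entrywise within $o_{\mathrm P}(L^{-2})$ of $V$, and
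$$\max_j|Z_{nj}-\sqrt N\bar Y_j|=o_{\mathrm P}(L^{-3/2}).$$
Since $\mathrm E|Y_{1j}|^3\le CU=o(\sqrt N)$, the Berry–Esseen theorem gives the normality of each $Z_{nj}$.

Let $G$ be the distribution function of $\|\mathcal N(0,V)\|_\infty$. By (G1) and (G2), the distribution function of $\sqrt N\|\bar Y\|_\infty$ is uniformly within $o(1)$ of $G$. By (G3) and $\ell\le L$, the same holds for $\max_j|Z_{nj}|-\epsilon_n$. Thus $G(\max_j|Z_{nj}|-\epsilon_n)$ is asymptotically uniform on $[0,1]$.

Given the data, the bootstrap vector is Gaussian, with the sample correlation matrix as its covariance. By (G2), $G(c_\alpha^*)\to1-\alpha$ in probability. The last claim follows because $G$ is monotone. ∎
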